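\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pa}{\operatorname{pa}}

\title{A corrected and sharpened optimality theorem for time-dependent adjustment sets in nonparametric causal graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-dependent treatment effects can be estimated by iterated regression on many different adjustment sets. Adenyo et al proposed a graphical set and stated that it minimizes the asymptotic variance among all sufficient time-dependent adjustment sets. We show that this statement fails, and that the graph of their first example has no optimal set. We then construct a subset $O^*$ of their set and prove three results. First, in every graph, for every distribution and every causal contrast, $O^*$ is at least as precise as their set and as every sufficient set that accumulates variables over time. The gain can be exponential in the number of treatments. Second, $O^*$ is optimal among all sufficient sets whenever an optimal set exists. Third, a necessary and sufficient graphical criterion determines when $O^*$, or any other sufficient set, attains the semiparametric efficiency bound of the graphical model.
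\end{abstract}

\section{Introduction}

A causal graph usually allows several ways of controlling for confounding, and the resulting estimators can differ greatly in precision. When one covariate set is used for all treatments, Henckel et al \cite{HPM} identified the best set in linear models, and Rotnitzky and Smucler \cite{RS} proved that the same set is best for nonparametric estimation. Graphs with hidden variables were studied by Smucler et al \cite{SSR} and, recently, by Kim et al \cite{Kim}, who characterized when an optimal time-independent set exists. A time-dependent treatment calls for one set per treatment time. If each set must retain all variables and treatments used earlier, there may be no best choice \cite{RS}.

Adenyo et al \cite{AD} had the idea of removing this requirement. They constructed from the graph a sequence of sets $\bar O$, and their main result (Theorem 4.4) states that $\bar O$ gives the smallest asymptotic variance for a counterfactual mean among all sufficient sequences, under every distribution. The statement is not correct. Their variance calculations use products of inverse propensity scores, which are in general not the weights of the influence function once variables are dropped. Examples \ref{ex:none} and \ref{ex:product} below contradict the statement, with the correct weights and with the product weights respectively.

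In this paper, we replace $\bar O$ by a sequence $O^*$ of subsets and establish the following.
\begin{enumerate}
\item In every graph, $O^*$ is at least as precise as $\bar O$ and as every sufficient set of the cumulative type studied in \cite{RS}. This holds for all contrasts, with an exact formula for the gain (Theorem \ref{th:dom}).
\item With $O^*$ in place of $\bar O$, the conclusion of Adenyo et al holds in every graph in which it holds for any set at all (Theorem \ref{th:opt}). Even in such graphs, $\bar O$ can be exponentially worse (Example \ref{ex:exp}).
\item Two conditions, checkable in polynomial time, determine exactly when time-dependent adjustment is optimal among all regular estimators (Theorem \ref{th:eff}). Rotnitzky and Smucler \cite{RS} settled this question for a point treatment.
\end{enumerate}

The weights we use are known. They are recursive Riesz representers in the sense of Chernozhukov et al \cite{CNSS}, and for $O^*$ they are marginal density ratios, as in the work of Kallus and Uehara \cite{KU} on Markov decision processes. The latter authors showed by Jensen's inequality that a Markov state gives a lower variance than the full history. Our competitors may omit parts of the state, so that comparison is only one step of our proof.

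Section 2 gives the notation, Section 3 constructs $O^*$, Section 4 contains the theorems and examples, and Section 5 discusses what remains open. Proofs are collected in the Appendix.

\section{Background}

Let $\G$ be a causal directed acyclic graph (DAG) with vertices in the topological order
\[
(X_0,A_0,X_1,A_1,\dots,X_T,A_T,X_{T+1}).
\]
Each treatment $A_t$ has a fixed finite range with at least two values. Each $X_t$ is a possibly empty block of variables, and $X_{T+1}$ ends with the outcome $Y$. The setting of \cite{AD} is $X_{T+1}=\{Y\}$. We call the members of $X=\bigcup_t X_t$ covariates, write $\bar X_t$ and $\bar A_t$ for histories up to time $t$, and put $H_t=\bar X_t\cup\bar A_{t-1}$. The set $\pa(S)$ collects the parents of the members of $S$, and $\indep_{\G}$ denotes d-separation.

The model $\M$ consists of the laws $P$ that factorize according to $\G$, with covariates in arbitrary standard Borel spaces, such that $Y$ is bounded and $P(A=a\mid X)$ is bounded away from zero for every $a=(a_0,\dots,a_T)$. This overlap condition ensures that all the regressions below are defined. It holds for every strictly positive law on a finite space. Let $P^a$ be the law obtained by replacing the factor of each $A_t$ with the point mass at $a_t$. We write $\E$ and $\E^a$ for expectations under $P$ and $P^a$. The targets are the counterfactual means $\chi_a=\E^a(Y)$ and the contrasts $\Delta=\sum_a c_a\chi_a$.

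A time-dependent adjustment set is a sequence $Z=(Z_0,\dots,Z_T)$ with $Z_t\subseteq H_t$. Inclusions between sequences are understood at each time. Put
\[
L_t=Z_t\cap X,\qquad C_t=Z_t\cup\{A_t\},\qquad I_t=I(A_k=a_k\text{ for all }A_k\in C_t).
\]
The iterated regression on $Z$ is
\begin{equation}\label{eq:b}
b_{T+1}=Y,\qquad b_t=\E(b_{t+1}\mid L_t,I_t=1)\quad(0\le t\le T),\qquad \theta_{a,Z}=b_{-1}=\E(b_0).
\end{equation}
Thus $b_t$ is a function of $L_t$. We add a subscript $a$ to these quantities when several regimes appear together.

\begin{dfn}
The set $Z$ is \emph{sufficient} if $\theta_{a,Z}=\chi_a$ for all $a$ and all $P\in\M$. It is \emph{cumulative} if $C_{t-1}\subseteq Z_t$ for $1\le t\le T$.
\end{dfn}

Sufficiency is the regression identity in Definition 2 of \cite{AD}. The sufficient cumulative sets are those of Definition 1 of \cite{AD}, which follows \cite{RS}.

\section{Proposal}

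\subsection{A reduced time-dependent adjustment set}

Let $R$ consist of $Y$ and the covariates that have a directed path to $Y$ containing no treatment. Put $R_t=R\cap X_t$.

\begin{dfn}
For $0\le t\le T$, let
\[
U_t=\bar X_t\cap\pa(R_{t+1}\cup\dots\cup R_{T+1}),\qquad
O^*_t=U_t\cup\{\bar A_{t-1}\cap\pa(R_{t+1})\}.
\]
Put $O^*=(O_0^*,\dots,O_T^*)$ and $U_{T+1}=\{Y\}$.
\end{dfn}

A covariate is thus kept as long as it has a future child in $R$. A past treatment is used only when it has such a child in the next block. We mark quantities associated with $O^*$ by a star, except that we write $m_t$ for its regressions $b_t^*$. We also put $d_t=m_{t+1}-m_t$.

\begin{lemma}\label{lem:state}
For $0\le t\le T$, the conditional law of $U_{t+1}$ given $(H_t,A_t)$ depends only on $C_t^*$ and is the same under $P$ and $P^a$. Moreover,
\begin{equation}\label{eq:mart}
m_t=\E^a(Y\mid H_t),\qquad I_t^*\,\E(d_t\mid H_t,A_t)=0,
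\end{equation}
and $O^*$ is sufficient.
\end{lemma}

\subsection{Relation to the set of Adenyo et al}

Suppose that $X_{T+1}=\{Y\}$ and that each treatment has a child in $R$. The construction of \cite{AD}, carried out as in their examples, starts from $O_T=\pa(Y)\setminus\{A_T\}$. It then takes for $O_t$ the members of $H_t$ that belong to $O_{t+1}$ or reach it by a directed path whose remaining vertices lie in $X_{t+1}$. By backward induction,
\[
O_t=H_t\cap\pa(R_{t+1}\cup\dots\cup R_{T+1}).
\]
We use this expression to define $\bar O=(O_0,\dots,O_T)$ in general. Then $O^*\subseteq\bar O$, and $O_t\setminus O_t^*$ consists of past treatments that act on a later block but not on $R_{t+1}$. Their values have already been substituted into $b_{t+1}$, so stratifying on them again at time $t$ only discards observations.

\section{Variance comparisons between time-dependent adjustment sets}

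For any $Z$, define the weights
\begin{equation}\label{eq:w}
w_{-1}=1,\qquad w_t=I_t\,\frac{\E(w_{t-1}\mid L_t)}{\E(I_t\mid L_t)}\quad(0\le t\le T).
\end{equation}
The next lemma is an instance of the recursive representation in \cite{CNSS}. We include its short proof.

\begin{lemma}\label{lem:if}
We have $\theta_{a,Z}=\E(w_{t-1}b_t)$ for $0\le t\le T+1$. In particular, $\theta_{a,Z}=\E(w_TY)$. The influence function of $\theta_{a,Z}$ in the nonparametric model is
\[
\phi_{a,Z}=\sum_{t=-1}^T w_t(b_{t+1}-b_t).
\]
\end{lemma}

The asymptotic variances of nonparametric efficient estimators based on $Z$ are therefore
\[
\sigma^2_{a,Z}(P)=\E(\phi_{a,Z}^2),\qquad
\sigma^2_{\Delta,Z}(P)=\E\Big\{\Big(\sum_a c_a\phi_{a,Z}\Big)^2\Big\}.
\]
On a finite space, they are attained by computing \eqref{eq:b} under the empirical law. If $Z$ is cumulative up to time $t$, then $L_{t-1}\subseteq L_t$ and $I_t=I_{t-1}I(A_t=a_t)$, with $L_{-1}=\emptyset$ and $I_{-1}=1$. In that case \eqref{eq:w} becomes
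\begin{equation}\label{eq:prod}
w_t=w_{t-1}\,\frac{I(A_t=a_t)}{P(A_t=a_t\mid Z_t)}.
\end{equation}
Hence our variances agree with those of \cite{RS,AD} for cumulative sets.

\begin{dfn}
The set $Z$ is \emph{conservative} if, for some $\tau\in\{0,\dots,T\}$,
\[
C_{t-1}\subseteq Z_t\quad(1\le t\le\tau),\qquad O_t^*\subseteq Z_t\quad(\tau<t\le T).
\]
\end{dfn}

Every cumulative set is conservative, with $\tau=T$. So is every set containing $O^*$, including $\bar O$, with $\tau=0$.

\begin{lemma}\label{lem:valid}
A conservative set $Z$ is sufficient if and only if
\begin{equation}\label{eq:sep}
A_t\indep_{\G}U_t\setminus Z_t\mid Z_t\qquad(0\le t\le\tau).
\end{equation}
In that case $b_t=m_t$ for $t>\tau$, and for every bounded function $g$,
\begin{equation}\label{eq:bal}
\E\{w_t\,g(U_t)\}=\E^a\{g(U_t)\}\qquad(0\le t\le T).
\end{equation}
\end{lemma}

Condition \eqref{eq:sep} is a form of the sequential back-door criterion of Pearl and Robins \cite{PR}; see Jung et al \cite{JPL} for a related completeness theorem. Its necessity lets us compare $O^*$ with a competitor without any additional independence assumption.

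\begin{theorem}\label{th:dom}
Let $\G$ be any DAG and let $Z$ be a sufficient conservative set. For every $P\in\M$ and every contrast $\Delta$,
\[
\sigma^2_{\Delta,Z}(P)-\sigma^2_{\Delta,O^*}(P)=\sum_{t=0}^{\tau}\E(\xi_t^2)+\sum_{t=0}^T\E(\zeta_t^2)\ \ge\ 0,
\]
where
\[
\xi_t=\sum_a c_a(w_{a,t}-w_{a,t-1})(m_{a,t}-b_{a,t}),\qquad
\zeta_t=\sum_a c_a(w_{a,t}-w^*_{a,t})\,d_{a,t}.
\]
In particular, $O^*$ is at least as precise as $\bar O$ and as every sufficient cumulative set.
\end{theorem}

The terms $\xi_t$ measure the cost of omitting predictors of the outcome. The terms $\zeta_t$ measure the cost of needlessly variable weights. They parallel the supplementation and deletion lemmas of \cite{RS}. Those lemmas cannot simply be chained here, because adding a useful predictor to a cumulative set can worsen its later weights. Our proof instead replaces the regressions one at a time while keeping all the weights of $Z$ fixed, and changes the weights last.

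\subsection{Optimality among all sufficient sets}

As in \cite{AD}, a sufficient set is \emph{optimal} if it minimizes $\sigma^2_{a,Z}(P)$ over all sufficient $Z$, for every $a$ and every $P\in\M$. The next theorem places no restriction on the competitors.

\begin{theorem}\label{th:opt}
Let $\G$ be any DAG.
\begin{enumerate}
\item Let $Z$ be sufficient. Suppose that $Z$ does not contain $O^*$, or that $Z_t\setminus O_t^*$ contains a treatment at some time $t$ with $R_{t+1}\neq\emptyset$. Then, for every $a$, the ratio $\sigma^2_{a,Z}(P)/\sigma^2_{a,O^*}(P)$ is unbounded over $P\in\M$.
\item An optimal set exists if and only if $O^*$ is optimal. Every optimal set contains $O^*$.
\item Suppose that, for each $1\le t\le T$, every member of $U_t$ is a parent of a treatment in $C_t^*$. Then $O^*$ minimizes $\sigma^2_{\Delta,Z}(P)$ over all sufficient $Z$, for every $\Delta$ and every $P\in\M$.
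\end{enumerate}
\end{theorem}

Part 3 applies, for example, whenever each treatment may depend on all earlier covariates. Kim et al \cite{Kim} prove a reduction to a single candidate, analogous to part 2, for time-independent sets with hidden variables.

\subsection{Optimality among all regular estimators}

The semiparametric efficiency bound of $\M$ applies to all regular estimators, including those that exploit every independence in $\G$. Call a sufficient set \emph{efficient} if $\sigma^2_{a,Z}(P)$ equals this bound for every $a$ and every $P\in\M$.

Let $K^*$ be the smallest cumulative set containing $O^*$, so that $K_t^*=U_0\cup\dots\cup U_t\cup\bar A_{t-1}$. It is sufficient by Lemma \ref{lem:valid}. Let $\G^F$ be $\G$ with one additional vertex $F$, a regime indicator in the sense of \cite{Dawid}, and an arrow from $F$ to every treatment.

\begin{theorem}\label{th:eff}
An efficient set exists if and only if $O^*$ is efficient. An efficient cumulative set exists if and only if $K^*$ is efficient. For $Z\in\{O^*,K^*\}$, the set $Z$ is efficient if and only if both of the following hold.
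\begin{enumerate}
\item[(E1)] Any two members of $R$ with a common child in $R$ are adjacent.
\item[(E2)] For every $0\le t\le T$ and every $V\in R_{t+1}$,
\[
F\indep_{\G^F}C_t\setminus\pa(V)\ \big|\ C_t\cap\pa(V).
\]
\end{enumerate}
An efficient set also attains the bound for every contrast.
\end{theorem}

Checking (E2) takes at most one d-separation query per vertex of $R$.

\subsection{Numerical illustrations}

All values below are exact. Treatments are binary, $a=(1,\dots,1)$, and a \emph{fair sign} is a variable uniform on $\{-1,1\}$.

\begin{ex}[No optimal set]\label{ex:none}
The DAG in Figure 1 of \cite{AD} has $X_0=(X_{01},X_{02})$, $X_1=(X_{11},X_{12})$ and the arrows
\begin{gather*}
X_{01}\to X_{02}\to X_{11}\to X_{12}\to Y,\qquad X_{01}\to A_0\to X_{11},\\
X_{02},X_{11},A_0\to A_1,\qquad A_0,A_1\to Y.
\end{gather*}
Here $\bar O=O^*=(\{X_{02}\},\{X_{12},A_0\})$, which is set 14 of their Table 1. Their set 13 is $Z=(\{X_{02}\},\{X_{11},A_0\})$. It is sufficient, because $\E(Y\mid X_{11},A=a)$ integrates $m_1$ against the factor of $X_{12}$, so that $b_0=m_0$.

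Let $X_{02}=X_{01}$ be a fair sign, and let $P(A_0=1\mid X_{01})$ be $\epsilon$ or $1-\epsilon$ according to that sign. Let $X_{11}$ and $X_{12}$ be fair signs and $A_1$ a fair coin, each independent of its past, and let $Y=X_{12}$. Then $m_0=0$ and $m_1=Y$, whereas $b_0=b_1=0$ and $w_1=4I(A=a)$. Therefore
\[
\sigma^2_{a,\bar O}=\E\{(w_0^*)^2\}=\frac{1}{2\epsilon(1-\epsilon)},\qquad \sigma^2_{a,Z}=\E(w_1^2)=4.
\]
The first value is about $5.56$ at $\epsilon=0.1$ and diverges as $\epsilon\to0$. By continuity, the inequality persists at nearby strictly positive laws. Thus $\bar O$ is not optimal. By Theorem \ref{th:opt}, this graph has no optimal set, so Theorem \ref{th:dom} cannot be extended to all sufficient sets with any choice in place of $O^*$.
\end{ex}

\begin{ex}[Product weights]\label{ex:product}
One might instead define the variance through the function $\psi$ displayed in Section 4 of \cite{AD}, which uses the weights \eqref{eq:prod} for every set. Consider the DAG with arrows $A_0\to M\to Y$ and $A_0\to A_1\to Y$, where $X_1=\{M\}$. Then $\bar O=O^*=(\emptyset,\{M\})$.

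Let $P(A_0=1)=P(A_1=1)=1/2$ and $P(A=a)=2/5$. Let $M$ be constant and let $Y-1$ be an independent fair sign. The product weight for $\bar O$ is $4I(A=a)$. The weighted mean of $Y$ is then $8/5$, although $\chi_a=1$. Moreover, $\psi=4I(A=a)(Y-1)$ has variance $32/5$, while the cumulative set $(\emptyset,\{A_0,M\})$ gives $5/2$. So the optimality statement also fails under this definition. With the weights \eqref{eq:w}, $\sigma^2_{a,O^*}=2$, in agreement with Theorem \ref{th:dom}.
\end{ex}

\begin{ex}[An exponential gain]\label{ex:exp}
Let $T\ge2$, $X_T=\{M\}$ and $X_t=\emptyset$ for $t<T$. Take the arrows $A_{T-1}\to M\to Y$ and $A_t\to Y$ for all $t$. For $t<T$ we have $O_t^*=\emptyset$ and $O_t=\bar A_{t-1}$, while $O_T^*=O_T=\{M\}\cup\bar A_{T-1}$. Conditions (E1) and (E2) hold for $O^*$, which is therefore efficient.

Let the treatments be independent fair coins, and let $Y=M$ be a fair sign independent of them. Then
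\[
\sigma^2_{a,O^*}=2,\qquad \sigma^2_{a,\bar O}=2^T.
\]
The two cumulative sets, with and without $M$, have variances $2^T$ and $2^{T+1}$.
\end{ex}

\section{Conclusion}

Allowing adjustment sets to drop variables, as Adenyo et al \cite{AD} proposed, yields in every DAG a single graphical choice that is at least as precise as all sufficient cumulative sets. To obtain this guarantee, estimators should be built from the influence function of Lemma \ref{lem:if}, for instance by the methods of \cite{CNSS,KU}. Their relaxation does not always produce an optimum within the enlarged class. When it does, $O^*$ is the smallest optimal set.

We have characterized the graphs that admit an efficient set, but not all those that admit an optimal one. Theorem \ref{th:opt} reduces the latter problem to the study of $O^*$, and Theorems \ref{th:opt} and \ref{th:eff} give two sufficient conditions. Extensions to hidden variables and to dynamic regimes are also left for future work.

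\appendix
\section*{Appendix}

Several proofs construct particular laws. To \emph{copy $V\in R$ to $Y$} is to choose a directed path from $V$ to $Y$ within $R$ and set each later vertex on it equal to its predecessor. When $V$ is given as a member of $U_t$, we choose the path so that all its other vertices come after $A_t$. Unless otherwise specified, covariates are constant and each treatment is uniform and independent of its past. Each law constructed below has finite support, and every treatment vector has positive probability given any attainable value of $X$. These laws therefore belong to $\M$.

The following lemma refines the usual construction for the completeness of d-separation \cite{Meek} by controlling a sign.

\begin{lemma}\label{lem:sign}
Consider a DAG in which each vertex has a finite range with at least two values, one of them marked. If $V$ and $W$ are d-connected given $S$, there is a strictly positive law, factorizing according to the DAG, with the following property. Given $S$, the covariance of the indicators that $V$ and $W$ take their marked values is nonzero, and its sign is the same at every value of $S$.
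\end{lemma}

\begin{proof}
Choose an open path between $V$ and $W$ with the fewest colliders. From each collider choose a shortest directed path to $S$, called its tail. Only the last vertex of a tail lies in $S$.

A tail meets the open path only at its own collider $c$. Otherwise, let $x$ be the next vertex of the tail that lies on the path, and replace the section between $c$ and $x$ by the section of the tail. The new path is open and $c$ is no longer a collider. If $x$ has become a collider, the deleted section contained another collider, since it would otherwise be a directed path from $x$ to $c$ and create a cycle. So the number of colliders decreases, a contradiction. The tails are also disjoint: rerouting through the first intersection of two tails would remove at least two colliders and add only one.

Consider the subgraph formed by the path and its tails. Let each of its vertices take its marked value with probability $(1+k)/4$, where $k\le2$ is the number of its parents in this subgraph that take their marked values. Make the unmarked values equally likely, and make all other vertices independent and uniform. Code marked values as 1 and unmarked values as 0.

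Fix a value of $S$ and sum out the colliders and tails. Up to a positive constant, the joint table of the two endpoint indicators is a product of $2\times2$ matrices along the path, of three kinds.
\begin{itemize}
\item A vertex without parents in the subgraph contributes a positive diagonal matrix.
\item An edge that does not touch a collider contributes a matrix of determinant $1/4$.
\item A collider whose neighbours have codes $x,y$ contributes the probability of the observed code at the end of its tail. This has the form $\alpha+\beta(x+y)$ with $\beta\ne0$, and the determinant is $-\beta^2$.
\end{itemize}
The covariance of two indicators is the determinant of their joint table. Its sign is thus $(-1)^n$, where $n$ is the number of colliders.
\end{proof}

\section*{Proof of Lemma \ref{lem:state}}

By definition, $U_{t+1}\subseteq U_t\cup R_{t+1}$. A covariate that is a parent of a member of $R$ belongs to $R$, so $\pa(R_{t+1})\subseteq R_{t+1}\cup C_t^*$. The conditional law of $R_{t+1}$ given $(H_t,A_t)$ is therefore the product of the factors of the members of $R_{t+1}$. This product depends on the past only through $C_t^*$ and is shared by $P$ and $P^a$. This proves the first assertion.

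It follows that $m_t$ is the integral of $m_{t+1}$ against this conditional law, with the treatments in $C_t^*$ set to their values in $a$. This gives the second identity in \eqref{eq:mart}. Under $P^a$ we have $A=a$, so $m_t=\E^a(m_{t+1}\mid H_t)$, and backward induction gives the first identity. Finally, $X_0$ has the same law under $P$ and $P^a$, so $\E(m_0)=\chi_a$. \qed

\section*{Proof of Lemma \ref{lem:if}}

For bounded $f$ we have $\E(f\mid L_t,I_t=1)=\E(I_tf\mid L_t)/\E(I_t\mid L_t)$. Hence
\begin{equation}\label{eq:adj}
\E\{w_{t-1}\,\E(f\mid L_t,I_t=1)\}=\E(w_tf).
\end{equation}
Taking $f=b_{t+1}$ gives $\E(w_{t-1}b_t)=\E(w_tb_{t+1})$, which proves the first assertion. Taking $f=b_{t+1}-b_t$ shows that $\E(\phi_{a,Z})=0$.

Consider laws with density $1+\epsilon h+O(\epsilon^2)$ relative to $P$, where $h$ is bounded with mean zero and the remainder is uniform. The denominators $\E(I_t\mid L_t)$ are bounded away from zero, so each $b_t$ is differentiable at $\epsilon=0$ in the essential supremum norm. The quotient rule gives
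\[
\dot b_{T+1}=0,\qquad \dot b_t=\E\{\dot b_{t+1}+(b_{t+1}-b_t)h\mid L_t,I_t=1\}.
\]
By \eqref{eq:adj}, $\E(w_{t-1}\dot b_t)=\E(w_t\dot b_{t+1})+\E\{w_t(b_{t+1}-b_t)h\}$. Substituting repeatedly into $\dot\theta_{a,Z}=\E\{(b_0-b_{-1})h\}+\E(\dot b_0)$ yields $\dot\theta_{a,Z}=\E(\phi_{a,Z}h)$. \qed

\section*{Proof of Lemma \ref{lem:valid}}

For $t\le\tau$ the set $C_t$ contains $\bar A_t$, and for $t>\tau$ it contains $C_t^*$. Thus $I_t\le I_t^*$ at all times. Fix $P$ and $a$, and let $(D_t)$ be the statement that $A_t$ is independent of $U_t$ given $Z_t$ under $P$. It holds trivially for $t>\tau$.

\emph{Step 1. If $(D_s)$ holds for all $s>t$, then $b_t=\E(m_t\mid L_t,I_t=1)$.}
We use backward induction. By \eqref{eq:mart} and $I_t\le I_t^*$, it suffices to show that
\[
\E(b_{t+1}-m_{t+1}\mid L_t,I_t=1)=0.
\]
This is immediate for $t=T$. If $\tau<t+1\le T$, then $U_{t+1}\subseteq L_{t+1}$ and the induction hypothesis gives $b_{t+1}=m_{t+1}$. If $t+1\le\tau$, the induction hypothesis and $(D_{t+1})$ give $b_{t+1}=\E(m_{t+1}\mid L_{t+1},I_t=1)$. The display then follows from $L_t\subseteq L_{t+1}$ and iterated expectations. In particular, $b_t=m_t$ for $t>\tau$.

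\emph{Step 2. If $(D_s)$ holds for all $s<t$, then $\E\{w_{t-1}g(U_t)\}=\E^a\{g(U_t)\}$ for all bounded $g$. If $(D_t)$ also holds, then so does \eqref{eq:bal} at time $t$.}
The first identity is clear for $t=0$. Suppose that it holds at time $t$, together with $(D_t)$. We have $\E\{w_tg(U_t)\}=\E\{w_{t-1}g(U_t)\}$. For $t>\tau$ this follows from \eqref{eq:adj}, and for $t\le\tau$ it follows from \eqref{eq:prod} and $(D_t)$. This proves \eqref{eq:bal} at time $t$.

Now let $g$ be a bounded function of $U_{t+1}$, and put $\tilde g(U_t)=\E(g\mid U_t,I_t^*=1)$. The weight $w_t$ is a function of $(H_t,A_t)$ that vanishes unless $I_t^*=1$. Lemma \ref{lem:state} gives
\[
\E(w_tg)=\E(w_t\tilde g)=\E^a(\tilde g)=\E^a(g),
\]
which is the first identity at time $t+1$.

\emph{Step 3. Condition \eqref{eq:sep} implies sufficiency.}
Under \eqref{eq:sep}, every $(D_t)$ holds. Step 2 gives \eqref{eq:bal} and, at time $T+1$, $\theta_{a,Z}=\E(w_TY)=\chi_a$.

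\emph{Step 4. Sufficiency implies \eqref{eq:sep}.}
Let $t\le\tau$ be the first time at which \eqref{eq:sep} fails. Choose $V\in U_t\setminus Z_t$ that is d-connected to $A_t$ given $Z_t$. Each vertex of an open path is an ancestor of an endpoint or of $Z_t$, so the connection also holds in the subgraph on $H_t\cup\{A_t\}$. Apply Lemma \ref{lem:sign} to this subgraph, with covariates in $\{0,1\}$ marked at 1 and each $A_k$ marked at $a_k$. Then copy $V$ to $Y$, so that $m_t=V$.

Under this law, $(D_s)$ holds for $s<t$ by the choice of $t$. It holds for $s>t$ because $A_s$ is independent of its past. Step 1, Lemma \ref{lem:if} and \eqref{eq:adj} give $\theta_{a,Z}=\E(w_tV)$. Step 2 gives $\chi_a=\E(w_{t-1}V)$. By \eqref{eq:prod},
\[
\theta_{a,Z}-\chi_a=\E\left[w_{t-1}\,\frac{\operatorname{cov}\{I(A_t=a_t),V\mid Z_t\}}{P(A_t=a_t\mid Z_t)}\right].
\]
The covariance has a constant strict sign, and $w_{t-1}$ is nonnegative with mean one. The difference is nonzero, so $Z$ is not sufficient. \qed

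\section*{Proof of Theorem \ref{th:dom}}

\emph{Step 1. Replacing the regressions.}
Summation by parts and sufficiency give
\[
\phi_{a,Z}=w_TY-\chi_a-\sum_{t=0}^T(w_t-w_{t-1})b_t.
\]
For $0\le k\le\tau+1$, let $\phi_a^{(k)}$ be this expression with $b_t$ replaced by $m_t$ for all $t\ge k$. Put $\phi^{(k)}=\sum_a c_a\phi_a^{(k)}$. By Lemma \ref{lem:valid}, $\phi^{(\tau+1)}=\sum_a c_a\phi_{a,Z}$. For $k\le\tau$ we have $\phi^{(k+1)}=\phi^{(k)}+\xi_k$ and
\begin{equation}\label{eq:hybrid}
\phi_a^{(k)}=\Big\{\sum_{t=-1}^{k-2}w_t(b_{t+1}-b_t)+w_{k-1}(m_k-b_{k-1})\Big\}+\sum_{t=k}^Tw_td_t.
\end{equation}

Since $C_0\subseteq\dots\subseteq C_{k-1}\subseteq Z_k$, the expression in braces is a function of $(Z_k,U_k)$. By \eqref{eq:prod} and \eqref{eq:sep}, $\E(w_k-w_{k-1}\mid Z_k,U_k)=0$ for every regime, and hence $\E(\xi_k\mid Z_k,U_k)=0$. So $\xi_k$ is orthogonal to the expression in braces.

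Next, \eqref{eq:mart} and $I_t\le I_t^*$ give
\begin{equation}\label{eq:md}
\E(w_td_t\mid H_t,A_t)=0\qquad(0\le t\le T).
\end{equation}
As $\xi_k$ is a function of $(H_k,A_k)$, it is also orthogonal to the last sum in \eqref{eq:hybrid}. Both statements hold for every $a$, so $\xi_k$ is orthogonal to $\phi^{(k)}$. Therefore
\begin{equation}\label{eq:first}
\sigma^2_{\Delta,Z}=\E\{(\phi^{(0)})^2\}+\sum_{k=0}^{\tau}\E(\xi_k^2).
\end{equation}

\emph{Step 2. Replacing the weights.}
Put $\gamma_t=\sum_a c_aw^*_{a,t}d_{a,t}$ for $-1\le t\le T$, and $\zeta_{-1}=0$. Then
\[
\phi^{(0)}=\sum_{t=-1}^T(\gamma_t+\zeta_t),\qquad \sum_a c_a\phi_{a,O^*}=\sum_{t=-1}^T\gamma_t.
\]
Terms with different time indices are orthogonal, by \eqref{eq:md} for $Z$ and for $O^*$.

Both $w_t$ and $w_t^*$ vanish unless $I_t^*=1$, both satisfy \eqref{eq:bal}, and $w_t^*$ is a function of $C_t^*$. Hence $\E(w_t\mid C_t^*)=w_t^*$. For any two regimes $a$ and $a'$, Lemma \ref{lem:state} shows that $\E(d_{a,t}d_{a',t}\mid H_t,A_t)$ is a function of $C_t^*$. Conditioning first on $(H_t,A_t)$ and then on $C_t^*$ gives
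\[
\E\{(w_{a,t}-w^*_{a,t})\,d_{a,t}\,w^*_{a',t}\,d_{a',t}\}=0.
\]
Thus $\zeta_t$ is orthogonal to $\gamma_t$, and $\E\{(\phi^{(0)})^2\}=\sigma^2_{\Delta,O^*}+\sum_t\E(\zeta_t^2)$. Together with \eqref{eq:first}, this proves the identity. The set $\bar O$ is covered because it contains $O^*$ and so satisfies \eqref{eq:sep}. \qed

\section*{Proof of Theorem \ref{th:opt}}

Suppose that a sufficient set $Z$ does not contain $O^*$, and let $t$ be the last time with $O_t^*\not\subseteq Z_t$. Backward induction using \eqref{eq:mart} gives $b_s=m_s$ for all $s>t$, under every $P$. Hence
\begin{equation}\label{eq:last}
b_t=\E(m_{t+1}\mid L_t,I_t=1).
\end{equation}
Note also that if $b_t$ is constant, then $\theta_{a,Z}=b_t$. We establish two facts.

\emph{(i) The set $O_t^*\setminus Z_t$ contains no treatment.}
Suppose that it contains $A_k$, and let $M\in R_{t+1}$ be a child of $A_k$. Let $M$ be Bernoulli with parameter $\{1+I(A_k=a_k)\}/4$, and copy it to $Y$. Then $\chi_a=1/2$. But \eqref{eq:last} gives $b_t=\E(M)<1/2$, which contradicts sufficiency.

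\emph{(ii) No $V\in U_t\setminus Z_t$ is a parent of a treatment $A_k\in C_t^*$.}
Otherwise $A_k\in C_t$ by (i). Let $V$ be a fair sign, copy it to $Y$, and let $P(A_k=a_k\mid V)=(2+V)/4$. Then $\chi_a=0$. But \eqref{eq:last} gives $b_t=\E(V\mid A_k=a_k)=1/2$, again a contradiction.

\emph{Part 1.}
First let $Z$ and $t$ be as above. By (i), there is $V\in U_t\setminus Z_t$, say with $V\in X_r$, $r\le t$. Let $V$ be a fair sign and copy it to $Y$. Let the treatments be independent of each other and of $V$, with $P(A_t=a_t)=\epsilon$ and $P(A_s=a_s)=1/2$ for $s\ne t$. By \eqref{eq:w}, $w_s=I_s/\E(I_s)$ for every adjustment set.

We have $b_s=V$ for $s>t$ and $b_s=0$ for $s\le t$. We also have $m_s=V$ for $s\ge r$ and $m_s=0$ for $s<r$. Therefore
\[
\sigma^2_{a,Z}=\E(w_t^2)\ge1/\epsilon,\qquad 1\le\sigma^2_{a,O^*}=\E\{(w^*_{r-1})^2\}\le2^T.
\]

In the remaining case, $Z$ contains $O^*$, and there are $t$, $A_k\in Z_t\setminus O_t^*$ and $V\in R_{t+1}$. Use the same construction with this $V$, assigning the probability $\epsilon$ to $A_k$ instead of $A_t$. Then $\sigma^2_{a,Z}=1/\E(I_t)\ge1/\epsilon$, while $\sigma^2_{a,O^*}=1/\E(I_t^*)\le2^{T+1}$. In both cases, let $\epsilon\to0$.

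\emph{Part 2.}
By part 1, an optimal set contains $O^*$ and is therefore conservative. Theorem \ref{th:dom} then shows that $O^*$ is optimal too. The converse is immediate.

\emph{Part 3.}
Under the hypothesis, (i) and (ii) show that every sufficient set satisfies $O_t^*\subseteq Z_t$ for all $t\ge1$. It is thus conservative with $\tau=0$, and Theorem \ref{th:dom} applies. \qed

\section*{Proof of Theorem \ref{th:eff}}

We use two standard facts. First, the tangent space of the DAG model at $P$ is the orthogonal sum
\[
\mathcal T=\bigoplus_V\big\{h(V,\pa(V))\in L^2(P):\ \E(h\mid\pa(V))=0\big\}
\]
over all vertices \cite{RS,GPR}. It is the closed span of the scores obtained by multiplying each factor by $1+\epsilon h$, with $h$ bounded and in the corresponding summand. Second, the efficiency bound is the squared norm of the projection of any gradient onto $\mathcal T$ \cite[Chapter 25]{vdV}.

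For sufficient $Z$, Lemma \ref{lem:if} shows that $\phi_{a,Z}$ is a gradient of $\chi_a$ in $\M$. Hence $\sigma^2_{a,Z}$ is at least the bound, with equality exactly when $\phi_{a,Z}\in\mathcal T$. The assertion about contrasts follows by linearity.

\emph{Step 1. Reduction to $O^*$ and $K^*$.}
An efficient set is optimal. By Theorem \ref{th:opt}, it contains $O^*$, and $O^*$ is optimal and hence efficient.

An efficient cumulative set $Z$ therefore contains $K^*$. Put $\bar U_t=U_0\cup\dots\cup U_t$. Since $\bar U_{t+1}\subseteq\bar U_t\cup R_{t+1}$, the first assertion of Lemma \ref{lem:state} holds with $\bar U_{t+1}$ and $\bar U_t\cup\bar A_t$ in place of $U_{t+1}$ and $C_t^*$. The induction in Step 2 of the proof of Lemma \ref{lem:valid}, using \eqref{eq:adj} at every time, then gives
\begin{equation}\label{eq:balbar}
\E\{w_tg(\bar U_t)\}=\E^a\{g(\bar U_t)\}
\end{equation}
for every set containing $K^*$. Thus $\E(w_t\mid\bar U_t,\bar A_t)$ is the weight of $K^*$. Both $Z$ and $K^*$ have regressions $m_t$. Step 2 of the proof of Theorem \ref{th:dom}, with $K^*$ in place of $O^*$, gives $\sigma^2_{a,K^*}\le\sigma^2_{a,Z}$. So $K^*$ is efficient.

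\emph{Step 2. Decomposition by vertices.}
From now on, $Z\in\{O^*,K^*\}$. By \eqref{eq:bal} or \eqref{eq:balbar}, $w_t$ is the density of the law of $C_t$ under $P^a$ relative to its law under $P$.

List $R$ in topological order as $V_1,\dots,V_p=Y$. Put $\mu_j=\E^a(Y\mid V_1,\dots,V_j)$ and $\mu_0=\chi_a$. These functions are defined $P$-almost surely, because overlap makes the laws of $X$ under $P$ and $P^a$ equivalent. By Lemma \ref{lem:state}, $m_t=\mu_j$ for $j=|R\cap\bar X_t|$. Consequently,
\[
\phi_{a,Z}=\sum_{j=1}^p\eta_j,\qquad \eta_j=w_t(\mu_j-\mu_{j-1})\quad\text{for }V_j\in R_{t+1},\ -1\le t\le T.
\]
Each $\eta_j$ is a function of $V_j$ and its predecessors. It has mean zero under $P$ given those predecessors, since $w_t$ vanishes unless the treatments in $\pa(V_j)$ agree with $a$. The summands of an element of $\mathcal T$ are also martingale differences in the topological order, and such a decomposition is unique. Hence
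\begin{equation}\label{eq:local}
\phi_{a,Z}\in\mathcal T\iff\text{each }\eta_j\text{ is a function of }(V_j,\pa(V_j)).
\end{equation}

\emph{Step 3. Conditions (E1) and (E2) imply efficiency.}
Let $N_j=\pa(V_j)\cap R$. For $j<p$, let $S_j$ consist of those of $V_1,\dots,V_j$ that have a child among $V_{j+1},\dots,V_p$. By the factorization of $P^a$, $\mu_j$ is a function of $S_j$.

We show by backward induction that $S_{j-1}=N_j$. This is clear for $j=p$. Suppose that $S_j=N_{j+1}$. This set contains $V_j$, which has a child in $R$. By (E1), its other members are adjacent to $V_j$, and hence are parents of $V_j$. So $S_j\subseteq N_j\cup\{V_j\}$ and
\[
S_{j-1}=N_j\cup(S_j\setminus\{V_j\})=N_j.
\]
Since also $\mu_p=V_p$, every difference $\mu_j-\mu_{j-1}$ is a function of $(V_j,\pa(V_j))$.

Let $V_j\in R_{t+1}$ with $t\ge0$, and put $B=C_t\cap\pa(V_j)$. The equal mixture of $P$ and $P^a$, with $F$ labelling the component, factorizes according to $\G^F$. By (E2), the conditional law of $C_t$ given $B$ is the same in both components. The density ratio $w_t$ is therefore a function of $B$. For $t=-1$ the weight is constant. So the right side of \eqref{eq:local} holds.

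\emph{Step 4. Efficiency implies (E1).}
Suppose that $V_i\to V_l\leftarrow V_j$, where $i<j$ and $V_i,V_j$ are not adjacent. Let $V_i$ and $V_j$ be independent fair signs, set $V_l=V_iV_j$, and copy $V_l$ to $Y$. Then $\eta_j=w_tV_iV_j$, where $V_j\in R_{t+1}$. The sign $V_i$ is independent of $(w_t,V_j,\pa(V_j))$. Thus $\eta_j$ is nonzero but has conditional mean zero given $(V_j,\pa(V_j))$. By \eqref{eq:local}, $Z$ is not efficient.

\emph{Step 5. Efficiency implies (E2).}
Fix $0\le t\le T$ and $V\in R_{t+1}$, and put $B=C_t\cap\pa(V)$. All parents of $V$ in $H_t\cup\{A_t\}$ belong to $B$. Give $H_t\cup\{A_t\}$ any strictly positive factorizing law with binary covariates. Let $V$ be an independent fair sign and copy it to $Y$. Then $\phi_{a,Z}=w_tV$, and the parents of $V$ outside $B$ are constant. By \eqref{eq:local}, $w_t$ is a function of $B$, for every $a$.

The weight $w_t$ is positive exactly when $I_t=1$, so $B$ contains all the treatments in $C_t$. Since $w_t$ is the density ratio of $C_t$, the conditional laws of $C_t\setminus B$ given $B$ under $P$ and $P^a$ coincide at every value of $B$ that agrees with $a$. The law $P^a$ does not involve the treatment factors. As $a$ is arbitrary, the conditional law of $C_t\setminus B$ given $B$ under $P$ is unchanged when the treatment factors are replaced by any other strictly positive ones.

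It follows that $F$ is independent of $C_t\setminus B$ given $B$ under every strictly positive law, with binary $F$ and binary covariates, that factorizes according to the subgraph of $\G^F$ on $\{F\}\cup H_t\cup\{A_t\}$. By Lemma \ref{lem:sign}, the corresponding d-separation holds in this subgraph. Its vertex set is closed under taking ancestors, so the d-separation holds in $\G^F$. This is (E2). \qed

\end{document}
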